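# A Two-Thirds Threshold for Piecewise Decision Rules in the Triangular E Model of Chance-Constrained Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the $n$-period triangular E model of Charnes and Kirby, let each row be required to hold with probability $\alpha$ and each decision to be nonnegative with probability $\beta$. This paper asks how many pieces a feasible decision rule needs when the model is known to be feasible with both probabilities equal to $1-\varepsilon$.

If $2\alpha+\beta<2$, $\alpha+2\beta<2$, and $\varepsilon$ is small enough, four pieces suffice for every $n$. If either of the two inequalities is strictly reversed, then for every $\varepsilon>0$ some models need $\Omega(\log n)$ pieces. This remains true when the rule may be a polynomial of any prescribed degree on each piece. The order $\log n$ is exact for independent right-hand sides, constant additive terms, and $\alpha,\beta<1-\varepsilon$. For $\alpha=\beta$ the threshold is therefore $2/3$. When $\alpha+\beta>3/2$, some models need $\Omega(\log n)$ different formulas within a single period.

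## 1. INTRODUCTION

Charnes and Kirby [1] studied an $n$-period model in which each period contributes one linear chance constraint and one probabilistic sign constraint. They describe an optimal rule by means of a partition into rectangles. On each rectangle the decision is either zero or brings its row to a prescribed level. When the sign constraints are slack, their Theorem 4 leaves three possibilities for the parameter that determines the level. For independent random variables their Theorem 6 leaves two levels per period. They note that their argument does not extend to $n$ periods when the sign constraints bind.

The present paper determines how far a description of bounded size can be extended. Optimality is given up, and so is part of the reliability. The model is assumed to be feasible with probabilities $1-\varepsilon$, and a simple rule is asked only to attain smaller probabilities $\alpha$ and $\beta$. The answer changes on the boundary of the region

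$$\mathcal T=\{(\alpha,\beta)\in[0,1]^2:\ 2\alpha+\beta\le2,\ \ \alpha+2\beta\le2\}.$$

Where both inequalities are strict, four pieces suffice for small $\varepsilon$, whatever the horizon (Theorem 1). Outside $\mathcal T$, the number of pieces must in the worst case grow like $\log n$ (Theorem 3). For example, a model can be feasible with reliability $0.999$ while no rule with fewer than a constant times $\log n$ pieces reaches $0.67$. The pieces may be arbitrary Borel sets. The rule on each piece may come from any finite-dimensional space of analytic functions fixed before the model is chosen. For independent random variables and constant additive terms, a matching upper bound holds (Theorem 2).

Two further bounds are obtained. For $\alpha+\beta>3/2$ the logarithmic bound applies to the number of levels in one period, which is the quantity bounded in [1] (Theorem 4). For piecewise constant rules and $\alpha+\beta>4/3$, it holds with matrix entries $0,\pm1$ and with a constant independent of $\alpha$ and $\beta$ (Theorem 5).

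Earlier negative results on decision rules concern exact optimality. Walkup and Wets [2] gave a three-stage recourse problem whose optimal rule is not piecewise linear; see also Garstka and Wets [3]. On the positive side, Ono et al. [4] show that a mixture of $m+1$ policies suffices for $m$ stochastic constraints. The sampling argument of Althöfer [5] and Lipton and Young [6] needs only logarithmically many if a small error is allowed, and Theorem 2 is an adaptation of it.

Thresholds for strategies of small support are known in bimatrix games [7, 8]. Those bounds do not transfer to the present model. Here decisions range over all real numbers, and a simple rule may use values that the reliable rule never takes. Theorem 1 exploits this freedom, in the manner of the committee solutions of inconsistent linear inequalities [9, 10]. The lower bounds must overcome it. I know of no earlier lower bound on the number of pieces needed for approximate feasibility in this model.

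## 2. STATEMENT OF THE PROBLEM

The problem is:

maximize

$$\sum_{j=1}^n c_jE(X_j)$$

subject to

$$P(U_j+d_jb_j\le0)\ge\alpha,\qquad P(X_j\ge0)\ge\beta,\qquad j=1,\dots,n,\tag{1}$$

where

$$U_j=\sum_{k\le j}a_{jk}X_k+\omega_j(b_1,\dots,b_{j-1})$$

is the *level* of the $j$th row. The assumptions are as follows.

(a) The $a_{jk}$, $c_j$, $d_j$ are constants with $a_{jj}\ne0$ and $d_j\ne0$. The $\omega_j$ are real Borel functions, and $\omega_1$ is constant.

(b) The probabilities $\alpha$ and $\beta$ are the same in all periods.

(c) The vector $b=(b_1,\dots,b_n)$ has a joint density.

(d) $X_j$ is a Borel function of $b_1,\dots,b_{j-1}$. In particular $X_1$ is a constant.

A *model* consists of all these data except $\alpha$ and $\beta$. A rule satisfying the constraints of Problem 1 is *$(\alpha,\beta)$-feasible*. A model is *$\varepsilon$-reliable* if it has a $(1-\varepsilon,1-\varepsilon)$-feasible rule. Throughout, $0<\varepsilon<1$, and sets of probability zero are ignored.

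A *basis space* is a finite-dimensional vector space $\mathcal F$ of Borel functions of $b$ that contains the constants and satisfies $P(f(b)=0)=0$ for every nonzero $f\in\mathcal F$. Examples are the constants, the polynomials of degree at most $D$, and the span of $1$ and finitely many real-analytic functions on $\mathbb R^n$.

A rule has *$K$ pieces over $\mathcal F$* if $\mathbb R^n$ can be partitioned into at most $K$ Borel sets such that, on each set and for each $j$, either $X_j$ vanishes or $U_j$ coincides with a member of $\mathcal F$. When the $\omega_j$ are constant, induction on $j$ shows that this holds exactly when every $X_j$ coincides with a member of $\mathcal F$ on each piece.

A rule has *$K$ levels over $\mathcal F$* if for each $j$ there are $K$ members of $\mathcal F$ such that, at every point, either $X_j=0$ or $U_j$ equals one of them. A rule with $K$ pieces has $K$ levels. The converse fails, because different periods may use different partitions.

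When $\mathcal F$ is not mentioned, it is the space of constants. For independent $b_j$ and constant $\omega_j$, a rule of the form in [1, Sec 6] whose last partition has $K$ rectangles has $K$ pieces. The rule of [1, Theorem 6] has two levels. A set defined by restricting $b_1$ to an interval will be called a *slab*.

## 3. RULES WITH FEW PIECES

### Theorem 1

*Let $(\alpha,\beta)\in\mathcal T$ and $\eta>0$. Every $\varepsilon$-reliable model has an $(\alpha-2\varepsilon-\eta,\ \beta-\eta)$-feasible rule with four pieces, all of them slabs. If $\alpha=\beta=2/3$, three pieces suffice.*

Proof. Put $\rho=1-\alpha$, $\sigma=1-\beta$, and $m=\min(\rho,\sigma,1/3)$. The definition of $\mathcal T$ gives

$$1-2m\le\max(\rho,\sigma).\tag{2}$$

Partition the space into slabs $Q_1,Q_2,Q_3$ of probability $m$ and a slab $Q_0$ of probability $1-3m$. Keep the first decision $X_1$ of a $(1-\varepsilon,1-\varepsilon)$-feasible rule.

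Let $M$ be a large parameter. For $j\ge2$, to *raise* $X_j$ on a slab means to set $U_j=a_{jj}M^j$ there. To *lower* it means to set $U_j=-a_{jj}M^j$. On each slab $X_j$ will be raised, lowered, or set to zero. By induction, for fixed $b$ and $M\to\infty$, all $X_j$ are $O(M^j)$, and a raised or lowered $X_j$ equals $\pm M^j+O(M^{j-1})$.

For $j=2,\dots,n$ in turn, the slabs $Q_1,Q_2,Q_3$ receive the labels $S_j^+,S_j^-,S_j^0$ in some order. Always $X_j$ is raised on $S_j^+$ and lowered on $S_j^-$.

If $a_{jj}<0$, choose the labels arbitrarily and raise $X_j$ on $S_j^0$ and $Q_0$ as well. At each point outside $S_j^-$, both constraints of period $j$ hold for large $M$.

If $a_{jj}>0$, set $X_j=0$ on $S_j^0$. On $Q_0$, lower $X_j$ if $\sigma\ge\rho$ and raise it otherwise. For large $M$, raising satisfies the sign constraint and lowering satisfies the row. By Eq 2, $X_j$ is raised with probability at most $\rho$ and lowered with probability at most $\sigma$. It remains to choose $S_j^0$ and examine the row there.

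- Suppose $a_{jk}\ne0$ for some $k$ with $2\le k<j$, and take the largest such $k$. Let $S_j^0=S_k^-$ if $a_{jk}>0$, and $S_j^0=S_k^+$ otherwise. On this slab $U_j=-|a_{jk}|M^k+O(M^{k-1})$, so the row holds for large $M$.
- If there is no such $k$, choose the labels arbitrarily. On $S_j^0$ the row reads $a_{j1}X_1+\omega_j+d_jb_j\le0$. This inequality holds wherever the original rule satisfies both constraints of period $j$. Hence it fails with probability at most $2\varepsilon$.

Dominated convergence gives the stated probabilities for large $M$. If $\alpha=\beta=2/3$, then $Q_0$ has probability zero. ∎

Theorem 1 concerns feasibility only, and it uses the absence of bounds on the decisions in Problem 1. The next rule also preserves the objective value.

### Theorem 2

*Let the $b_j$ be independent and the $\omega_j$ constant. Let $X$ be $(\alpha,\beta)$-feasible with $c\cdot X$ integrable, and let $0<\delta<1$. There is an $(\alpha-\delta,\beta-\delta)$-feasible rule with $K=\lceil2\delta^{-2}\ln(4n)\rceil$ pieces, all slabs, whose objective value is at least that of $X$.*

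Proof. Let $\mu$ be the law of $X$, and define

$$g_j(x)=P\Big(\sum_{k\le j}a_{jk}x_k+\omega_j+d_jb_j\le0\Big),\qquad h_j(x)=\mathbf 1\{x_j\ge0\}.$$

Since $b_j$ is independent of $X_1,\dots,X_j$, we have $\int g_j\,d\mu\ge\alpha$. Also $\int h_j\,d\mu\ge\beta$.

Write $\mu=K^{-1}\sum_t\mu_t$, where the probability measures $\mu_t$ correspond to successive quantile intervals of $c\cdot x$, with atoms split if necessary. Draw $x^t$ from $\mu_t$ independently. By Hoeffding's inequality (App A), each of the $2n$ sample averages of the $g_j$ and $h_j$ falls more than $\delta/2$ below its mean with probability at most $e^{-K\delta^2/2}\le1/(4n)$. Almost surely, every $x^t$ has first coordinate $X_1$, and $c\cdot x^{t+1}\ge\int c\cdot x\,d\mu_t$ for $t<K$. Fix a sample with these two properties in which no average falls that far.

Replace $x^1$ by a point with first coordinate $X_1$ and objective value at least $\int c\cdot x\,d\mu_K$. The average objective value is now at least $E(c\cdot X)$. The other averages have changed by at most $1/K\le\delta/2$. Use the $K$ points on $K$ slabs of equal probability. By independence, the constraint probabilities of this rule are the sample averages. ∎

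## 4. THE n-PERIOD LOWER BOUND

The examples are built on a directed graph. Given $0<\theta<1$ and a positive integer $R$, put

$$L=\lceil4/\theta\rceil,\qquad V=\{0,\dots,L-1\}^R.$$

Write $u\to v$ if $v_i=u_i+1$ for all but at most $\theta R$ indices $i$. Each arc is thus respected by most coordinates. Nevertheless, arcs run between any sets that are not extremely small. The use of concentration of measure for this purpose goes back to constructions such as that of Bollobás and Erdős [11]. The *density* of $A\subset V$ is $|A|/|V|$.

**Lemma 1.** *Let $r\ge1$ and $\lambda>0$ satisfy*

$$\lambda^2>(r+1)e^{-\theta^2R/8}.\tag{3}$$

*If $A_0,\dots,A_r\subset V$ have density at least $\lambda$, there are $v\in A_0$ and $u^k\in A_k$ with $u^k\to v$ for $k=1,\dots,r$.*

The proof is in App A. The next lemma is a one-dimensional form of the halving argument behind the same-type lemma [12].

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_K$ be real functions on a finite nonempty set $A$, and let $r\ge1$. There are subsets $A_0,\dots,A_r$, not necessarily disjoint and each of size at least $2^{-K}|A|$, and indices $i(1),\dots,i(K)$, such that*

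$$\varphi_t(u)\ge\varphi_t(v)\quad\text{whenever }u\in A_{i(t)},\ v\in A_i,\ i\ne i(t).$$

Proof. Start with all sets equal to $A$. At step $t$, take a median of $\varphi_t$ on each current set, and let $i(t)$ index a largest median. In $A_{i(t)}$ keep the points where $\varphi_t$ is at least that median. In every other set keep the points where $\varphi_t$ is at most the median of that set. Each set retains at least half its points. ∎

The examples will be specified by *frames*. A frame is a list of affine functions $\ell_j(x_1,\dots,x_{j-1})$, $j=1,\dots,n$, in which $\ell_1=1$ and no function involves $x_1$. Given a density and numbers $\tau,\eta>0$, choose $d_j<0$ so that $P(|d_jb_j|>\tau/2)\le\eta$. The *model of the frame* has objective $X_1$ and rows

$$X_j-\ell_j(X)-\tau/2+d_jb_j\le0.$$

Its terms $\omega_j$ are constant.

**Lemma 3.** *(i) Let $\eta\le\varepsilon/2$. Let $x^1,\dots,x^R$ be nonnegative vectors with first coordinate zero. If each inequality $x_j\le\ell_j(x)$ fails for at most $\varepsilon R/2$ of them, the model has a $(1-\varepsilon,1)$-feasible rule with $R$ pieces.*

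*(ii) Every $(\alpha,\beta)$-feasible rule satisfies*

$$P(X_j>\ell_j(X)+\tau)\le1-\alpha+\eta,\qquad P(\ell_j(X)\ge-\tau)\ge\alpha+\beta-1-\eta.\tag{4}$$

Proof. For (i), use the $R$ vectors on slabs of equal probability. The $j$th row holds when $X_j\le\ell_j(X)$ and $|d_jb_j|\le\tau/2$.

For (ii), the $j$th row and $|d_jb_j|\le\tau/2$ together imply $X_j\le\ell_j(X)+\tau$. If also $X_j\ge0$, then $\ell_j(X)\ge-\tau$. ∎

In case (i), for $0<\alpha\le1-\varepsilon$, an optimal rule is obtained by increasing $X_1$ as far as the first row allows. The examples therefore have a finite optimum, attained by a rule that is constant on each of finitely many slabs.

**Lemma 4.** *Let $\mathcal F$ be a basis space with a norm $\|\cdot\|$, and let $\zeta>0$. There is $C\ge1$ such that each $f\in\mathcal F$ satisfies*

$$\|f\|/C\le|f(b)|\le C\|f\|\tag{5}$$

*with probability at least $1-\zeta$.*

The proof is in App B.

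### Theorem 3

*Let $(\alpha,\beta)\in[0,1]^2\setminus\mathcal T$ and $0<\varepsilon<1$. There are $\kappa>0$ and $n_0$, depending only on $\alpha,\beta,\varepsilon$, with the following property. For every $n\ge n_0$, every density of $b$, and every basis space $\mathcal F$, some model with constant $\omega_j$ has a $(1-\varepsilon,1)$-feasible rule but has no $(\alpha,\beta)$-feasible rule with at most $\kappa\ln n$ pieces over $\mathcal F$.*

Proof. Put

$$\Delta=\alpha+\beta+\max(\alpha,\beta)-2>0,$$

$$r=\lceil8/\Delta\rceil,\qquad\eta=\min(\Delta/5,\varepsilon/2),\qquad\theta=\frac{\varepsilon}{2r},\qquad\tau=\frac12.$$

For $K\ge1$, let $\lambda=(2r+2)^{-K}$, and let $R$ be the least integer satisfying Eq 3. Then $R=O(K)$.

The frame below uses at most $1+L^R+r^3L^{(r+1)R}$ periods. This is at most $e^{K/\kappa}$ for a suitable $\kappa=\kappa(\alpha,\beta,\varepsilon)>0$. Given $n\ge e^{1/\kappa}$, take $K=\lfloor\kappa\ln n\rfloor$, and fill any unused periods with $\ell_j=1$. The number of periods does not depend on the sizes of the coefficients, which are chosen next.

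Fix a norm on $\mathcal F$, and take $C$ from Lemma 4 with $\zeta=1/(r(r+1)K)$. Put

$$\Gamma=rC^2,\qquad G=1+r\Gamma^{2r^4},\qquad B=G^L.$$

*The frame.* After period 1 there is a *base period* for each $v\in V$, with decision $x_v$ and $\ell_v=B$. Define

$$s_v=\begin{cases}x_v&\text{if }\beta\ge\alpha,\\ B+\tau-x_v&\text{if }\beta<\alpha.\end{cases}$$

Then comes a *test period* for each tuple $(v,u^1,\dots,u^r,m)$ with all $u^k\to v$ and $1\le m\le r^3$. Its function is

$$\ell=s_v-\sum_{k=1}^r\Gamma^{2mk}s_{u^k}-1.\tag{6}$$

*A reliable rule.* For $i=1,\dots,R$, define $x^i$ by $s_v=G^{v_i}$ for all $v$, with all other decisions zero. Then $0\le x^i_v\le B$. For a given test, all but at most $r\theta R=\varepsilon R/2$ indices $i$ satisfy $u^k_i=v_i-1$ for every $k$. At such an index,

$$\ell=G^{v_i-1}\Big(G-\sum_k\Gamma^{2mk}\Big)-1\ge0.$$

Lemma 3(i) gives a $(1-\varepsilon,1)$-feasible rule.

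*Selection of a test.* Suppose an $(\alpha,\beta)$-feasible rule has at most $K$ pieces $S_t$ over $\mathcal F$, with probabilities $w_t>0$. On $S_t$ the variable $s_v$ coincides with some $f_{vt}\in\mathcal F$. Put $\pi_{vt}=P(s_v<0\mid S_t)$. The sign constraint if $\beta\ge\alpha$, or the first part of Eq 4 if $\beta<\alpha$, gives

$$\sum_tw_t\pi_{vt}\le\nu:=1-\max(\alpha,\beta)+\eta.\tag{7}$$

Classify the vertices $v$ by the vector $(\lfloor r\pi_{vt}\rfloor)_t$. Some class $A$ has density at least $(r+1)^{-K}$, and

$$\pi_{ut}\le\pi_{vt}+1/r\qquad\text{for all }u,v\in A\text{ and all }t.\tag{8}$$

Apply Lemma 2 to $A$ with $\varphi_t(v)=\|f_{vt}\|$. The resulting sets $A_0,\dots,A_r$ have density at least $\lambda$. Renumber them so that the pieces with $i(t)=0$ have total probability at most $1/(r+1)$. Lemma 1 supplies $v\in A_0$ and $u^k\in A_k$ with $u^k\to v$.

It remains to select $m$. Put

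$$W_{kt}=\Gamma^{2mk}\|f_{u^kt}\|.$$

Call $t$ *tied* if, for some $k\ne k'$, the numbers $W_{kt}$ and $W_{k't}$ are nonzero and their ratio lies strictly between $1/\Gamma$ and $\Gamma$. Increasing $m$ by one changes this ratio by a factor of at least $\Gamma^2$, always in the same direction. For given $t$, each pair $k,k'$ therefore causes a tie for at most one $m$. By averaging, $m$ can be chosen so that the tied pieces have total probability at most $\binom r2/r^3<1/r$.

*The selected test fails too often.* Let $\Omega$ be the event that Eq 5 holds for all the functions $f_{vt}$ and $f_{u^kt}$ belonging to the selected vertices. There are at most $(r+1)K$ of them, so $P(\Omega)\ge1-1/r$.

Consider a piece $t$ that is not tied and has $i(t)\ne0$. Let $k(t)$ maximize $W_{kt}$, and call the maximum $W$. Then $W_{kt}\le W/\Gamma$ for $k\ne k(t)$. By Lemma 2,

$$\|f_{vt}\|\le\|f_{u^{i(t)}t}\|\le W/\Gamma^2.$$

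At a point of $S_t\cap\Omega$ where $s_{u^{k(t)}}\ge0$, the term of Eq 6 with index $k(t)$ is at most $-W/C$. Each of the other $r$ variable terms has absolute value at most $CW/\Gamma$. Hence

$$\ell+1\le-\frac WC+\frac{rCW}{\Gamma}=0,$$

and so $\ell<-\tau$. This includes the case $W=0$.

Summing over the pieces just considered, and using Eqs 7 and 8, gives

$$P(\ell\ge-\tau)\le\frac1{r+1}+\frac1r+\frac1r+\sum_tw_t\,\pi_{u^{k(t)}t}\le\nu+\frac4r.$$

By Eq 4 the left side is at least $\alpha+\beta-1-\eta$. Therefore $\Delta\le2\eta+4/r\le9\Delta/10$, a contradiction. ∎

Each row of this model contains at most $r+2$ decisions. The coefficients need not be large. Suppose the $b_j$ are independent standard normal variables and $\mathcal F$ consists of the affine functions, with the $L^2$ norm. A normal variable with second moment one has uniformly bounded density near zero, so Lemma 4 holds with $C=O(1/\zeta)$. For fixed $\alpha,\beta,\varepsilon$, all coefficients are then bounded by a power of $\ln n$.

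**Corollary 1.** *Let $K_n$ be the least $K$ such that every $\varepsilon$-reliable $n$-period model with independent $b_j$ and constant $\omega_j$ has an $(\alpha,\beta)$-feasible rule with $K$ pieces.*

*(i) If $2\alpha+\beta<2$ and $\alpha+2\beta<2$, then for all sufficiently small $\varepsilon$, $K_n\le4$ for every $n$.*

*(ii) If $(\alpha,\beta)\notin\mathcal T$ and $0<\varepsilon<1-\max(\alpha,\beta)$, then $K_n=\Theta(\log n)$.*

Proof. For (i), apply Theorem 1 to $(\alpha+3\varepsilon,\beta+\varepsilon)$ with $\eta=\varepsilon$. For (ii), use Theorem 3, and apply Theorem 2 to the reliable rule with $c=0$ and $\delta=1-\varepsilon-\max(\alpha,\beta)$. ∎

## 5. AN EXTENSION TO THE LEVELS OF A SINGLE PERIOD

A rule with two levels in every period can have exponentially many pieces, so Theorem 3 does not bound the number of levels. To obtain such a bound, further periods are added whose decisions summarize all the base decisions. The summaries are values of a polynomial, and the collision estimate used for them is the familiar one for Reed–Solomon codes.

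### Theorem 4

*Let $\alpha+\beta>3/2$ and $0<\varepsilon<1$. There are $\kappa>0$ and $n_0$, depending only on $\alpha,\beta,\varepsilon$, with the following property. For every $n\ge n_0$, every density of $b$, and every basis space $\mathcal F$, some model with constant $\omega_j$ has a $(1-\varepsilon,1)$-feasible rule but has no $(\alpha,\beta)$-feasible rule with at most $\kappa\ln n$ levels over $\mathcal F$.*

Proof. Put $\gamma=\alpha+\beta-3/2$, $\eta=\min(\gamma/3,\varepsilon/2)$, and $\theta=\varepsilon/2$. For $K\ge1$ let

$$J=\lceil8(K+1)/\gamma^2\rceil,\qquad\lambda=4^{-J}.$$

Let $R$ be the least integer satisfying Eq 3 with $r=1$. Put $N=L^R$ and $H=NJ$. Number the vertices by a bijection $e:V\to\{1,\dots,N\}$, and write

$$p(x,h)=\sum_{v\in V}x_vh^{e(v)}.$$

*The frame.* There is a base period for each $v$, with decision $x_v$ and function $L$. There is a *summary period* for each $h=1,\dots,H$, with decision $y_h$ and function $LNH^N$. For each arc $u\to v$ and all $h,m\in\{1,\dots,H\}$ there are two test periods, with functions $\phi$ and $-\phi$, where

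$$\phi=y_h-p(x,h)+m(x_v-x_u-1).\tag{9}$$

This uses at most $1+N+H+2N^2H^2=e^{O(K)}$ periods. Choose $\kappa$ and $K$, and fill unused periods, as in Theorem 3.

Choose $0<\tau_0\le1/8$ with the following property. If a polynomial of degree at most $N$ has absolute value at most $2\tau_0$ at $N+1$ points of $\{1,\dots,H\}$, then all its coefficients have absolute value at most $1/32$. Such a $\tau_0$ exists by interpolation, since there are finitely many choices of the points. Take $C$ from Lemma 4 with $\zeta=\eta/(n(K+1)^n)$, and put $\tau=\tau_0/C^2$.

*A reliable rule.* At the $i$th point set $x_v=v_i$ and $y_h=p(x,h)$, with all other decisions zero. The base and summary inequalities hold. Each $\phi$ vanishes at all but at most $\varepsilon R/2$ points. Lemma 3(i) applies.

*Reduction to constant levels.* Suppose an $(\alpha,\beta)$-feasible rule has $K$ levels over $\mathcal F$. Applying Eq 4 to $\phi$ and $-\phi$ gives

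$$P(|\phi|\le\tau)\ge2\gamma-2\eta.$$

In a base or summary period, the level and the decision differ by a constant. Hence the decision always equals one of $K+1$ members of $\mathcal F$. At each $b$, select the first member that it equals.

Substituting these members into the functions of Eq 9 in all possible ways produces at most $n(K+1)^n$ members of $\mathcal F$. They all satisfy Eq 5 on a set $\Omega$ of probability at least $1-\eta$. Fix $b^\circ\in\Omega$. Define random variables $\xi_v$ and $Y_h$ by evaluating at $b^\circ$ the members selected at $b$ for $x_v$ and $y_h$.

For $b\in\Omega$, Eq 5 shows that $|\phi(\xi,Y)|$ is at most $C^2$ times the value of $|\phi|$ under the rule. Thus every test satisfies

$$P(|\phi(\xi,Y)|\le\tau_0)\ge2\gamma-3\eta\ge\gamma.\tag{10}$$

The vector $\xi$ takes finitely many values, and each $Y_h$ takes at most $K+1$.

*Heavy values.* Call a value $x$ of $\xi$ *heavy* if $P(\|\xi-x\|_\infty\le1/32)\ge1/J$, and *light* otherwise. Take a maximal set $Z$ of heavy values with mutual distances greater than $1/16$. Then $|Z|\le J$, and every heavy value is within $1/16$ of $Z$.

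Classify $v\in V$ by the residues of $\lfloor2z_v\rfloor$ modulo 4, for $z\in Z$. Some class has density at least $4^{-J}$, so by Lemma 1 it contains an arc $u\to v$. Fix this arc, and write $\phi_{hm}$ for its tests evaluated at $(\xi,Y)$.

For $z\in Z$, the difference $z_v-z_u$ is within $1/2$ of an even integer. Every heavy $x$ therefore satisfies $|x_v-x_u-1|>1/4\ge2\tau_0$. For an outcome with heavy $\xi$ and a given $h$, at most one $m$ can give $|\phi_{hm}|\le\tau_0$. Consequently the average over $h,m$ of

$$P(\xi\text{ heavy},\ |\phi_{hm}|\le\tau_0)$$

is at most $1/H<\gamma/2$.

*Light values.* Put $q_{hm}=P(\xi\text{ light},\ |\phi_{hm}|\le\tau_0)$. Let $(\xi',Y')$ be an independent copy of $(\xi,Y)$, and put $\psi=\xi-\xi'$. Split the event defining $q_{hm}$ according to the value of $Y_h$. The Cauchy–Schwarz inequality gives

$$q_{hm}^2\le(K+1)\,P\big(\xi\text{ light},\ |p(\psi,h)-m(\psi_v-\psi_u)|\le2\tau_0\big).$$

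The probability that $\xi$ is light and $\|\psi\|_\infty\le1/32$ is at most $1/J$. If instead $\|\psi\|_\infty>1/32$, then for fixed $m$ the polynomial in $h$ on the right has a coefficient of absolute value greater than $1/32$. The inequality inside the probability then holds for at most $N$ values of $h$. Hence

$$\frac1H\sum_hq_{hm}^2\le(K+1)\Big(\frac1J+\frac NH\Big)\le\frac{\gamma^2}4.$$

The average of $q_{hm}$ is thus at most $\gamma/2$. Adding the heavy and light contributions contradicts Eq 10. ∎

**Corollary 2.** *If $\alpha+\beta>3/2$ and $0<\varepsilon<1-\max(\alpha,\beta)$, then Corollary 1(ii) remains true with levels in place of pieces.*

Proof. Combine Theorems 2 and 4. ∎

For $\alpha=\beta$ and small $\varepsilon$, the number of levels needed is therefore bounded below $2/3$ and unbounded above $3/4$. The exact threshold for levels is not determined here.

## 6. MATRICES WITH ENTRIES 0 AND ±1

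The constant in Theorem 3 tends to zero as $(\alpha,\beta)$ approaches $\mathcal T$. For piecewise constant rules this can be avoided near $(2/3,2/3)$. In the worst case, logarithmically many such pieces give no improvement at all over three.

### Theorem 5

*Let $0<\varepsilon<1$. There are $n_0(\varepsilon)$ and $\kappa(\varepsilon)\ge\kappa_0\,\varepsilon^2/\ln^2(2/\varepsilon)$, with $\kappa_0>0$ absolute, having the following property. Whenever $\alpha+\beta>4/3$ and $n\ge n_0$, and for every density of $b$, some model with constant $\omega_j$ has a $(1-\varepsilon,1)$-feasible rule but has no $(\alpha,\beta)$-feasible rule with at most $\kappa\ln n$ constant pieces. Its matrix has entries $0,\pm1$, with at most three nonzero entries in each row.*

Proof. Put $\theta=\varepsilon/2$ and $\tau=1/4$, and choose $0<\eta<\min(\varepsilon/2,\ \alpha+\beta-4/3)$. Let $\lambda=(4L+6)^{-K}$, and let $R$ be the least integer satisfying Eq 3 with $r=1$.

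Use a base period with $\ell_v=L$ for each vertex, and a test period with $\ell=x_v-x_u-1$ for each arc $u\to v$. The number of periods is at most $1+L^R+L^{2R}$, whose logarithm is $O(K\varepsilon^{-2}\ln^2(2/\varepsilon))$. Choose $\kappa$ and $K$, and fill unused periods, as before. The points $x_v^i=v_i$, with all other decisions zero, satisfy Lemma 3(i).

Suppose an $(\alpha,\beta)$-feasible rule takes the values $z^1,\dots,z^K$. Say that $z_v^t$ has type *low* if it is negative, type *high* if it exceeds $L+\tau$, and type $\lfloor2z_v^t\rfloor$ otherwise. There are $2L+3$ types. Hence on some $A\subset V$ of density at least $(2L+3)^{-K}$ the type depends only on $t$. By Eq 4 and the sign constraint, the pieces of low or high type have total probability at most $2-\alpha-\beta+\eta$.

Apply Lemma 2 to $A$ with $r=1$ and $\varphi_t(v)=z_v^t$. Lemma 1 gives an arc from $A_0$ to $A_1$ and an arc from $A_1$ to $A_0$. Consider their two tests.

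On a piece of numerical type, both test functions are less than $-1/2$. On any other piece, the test for the arc leaving $A_{i(t)}$ is at most $-1$. Adding the second inequality of Eq 4 for the two tests therefore gives

$$2(\alpha+\beta-1-\eta)\le2-\alpha-\beta+\eta.$$

This says $\alpha+\beta\le4/3+\eta$, contrary to the choice of $\eta$. ∎

## APPENDIXES

### Appendix A. PROOF OF LEMMA 1

The bounded differences inequality [13], which contains Hoeffding's inequality, states the following. Let $f$ be a function of $R$ independent variables that changes by at most 1 when one variable is changed. Then for $t\ge0$,

$$P(f-Ef\ge t)\le e^{-2t^2/R},\qquad P(f-Ef\le-t)\le e^{-2t^2/R}.$$

Let $v$ be uniform on $V$. Obtain $w$ by subtracting 1 modulo $L$ from every coordinate of $v$, so that $w$ is also uniform. For $k\ge1$, let $f$ be the Hamming distance from $w$ to $A_k$, and put $a=Ef$. Then

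$$\lambda\le P(f=0)\le e^{-2a^2/R},\qquad P(f\ge t)\le e^{-2(t-a)_+^2/R}.$$

Since $a^2+(t-a)_+^2\ge t^2/2$, multiplying these bounds with $t=\theta R/2$ gives

$$P(f\ge\theta R/2)\le\lambda^{-1}e^{-\theta^2R/4}.$$

The number of zero coordinates of $v$ has mean $R/L\le\theta R/4$. It is at least $\theta R/2$ with probability at most $e^{-\theta^2R/8}$.

By Eq 3, these $r+1$ unfavorable events have total probability less than $\lambda$. Some $v\in A_0$ avoids them all. Let $u^k$ be a point of $A_k$ nearest to the corresponding $w$. Then $v_i=u_i^k+1$ except where $v_i=0$ or $u_i^k\ne w_i$. There are fewer than $\theta R$ such indices, so $u^k\to v$. ∎

### Appendix B. PROOF OF LEMMA 4

The case $f=0$ is trivial, and by homogeneity it suffices to consider $\|f\|=1$. If the lemma were false, there would be unit vectors $f_k\in\mathcal F$ with

$$P\big(|f_k(b)|\notin[1/k,k]\big)>\zeta,\qquad k=1,2,\dots.$$

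Since $\mathcal F$ is finite-dimensional, a subsequence converges in norm, and hence pointwise, to a unit vector $f$. Almost surely $0<|f(b)|<\infty$. Along the subsequence, the indicators of the displayed events therefore tend to zero almost surely. This contradicts dominated convergence. ∎

## REFERENCES

### CITED REFERENCES

1. A. Charnes and M. J. L. Kirby, "Optimal Decision Rules for the Triangular E Model of Chance-Constrained Programming," Research Analysis Corporation, RAC-TP-226, Sep 1966.
2. D. W. Walkup and R. J.-B. Wets, "A Note on Decision Rules for Stochastic Programs," Boeing Scientific Research Laboratories, Mathematical Note 560, May 1968.
3. S. J. Garstka and R. J.-B. Wets, "On Decision Rules in Stochastic Programming," *Math. Programming*, 7: 117–43 (1974).
4. M. Ono, M. El Chamie, M. Pavone, and B. Açıkmeşe, "Mixed Strategy for Constrained Stochastic Optimal Control," arXiv:1607.01478 (2016).
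5. I. Althöfer, "On Sparse Approximations to Randomized Strategies and Convex Combinations," *Linear Algebra Appl.*, 199: 339–55 (1994).
6. R. J. Lipton and N. E. Young, "Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory," *Proc. 26th ACM Symposium on Theory of Computing*, 1994, pp 734–40.
7. T. Feder, H. Nazerzadeh, and A. Saberi, "Approximating Nash Equilibria Using Small-Support Strategies," *Proc. ACM Conference on Electronic Commerce*, 2007.
8. Y. Anbalagan, S. Norin, R. Savani, and A. Vetta, "Polylogarithmic Supports Are Required for Approximate Well-Supported Nash Equilibria below 2/3," arXiv:1309.7258 (2013).
9. C. M. Ablow and D. J. Kaylor, "Inconsistent Homogeneous Linear Inequalities," *Bull. Amer. Math. Soc.*, 71: 724 (1965).
10. V. D. Mazurov and M. Yu. Khachai, "Committees of Systems of Linear Inequalities," *Avtomatika i Telemekhanika*, (2): 43–54 (2004).
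11. B. Bollobás and P. Erdős, "On a Ramsey–Turán Type Problem," *J. Combin. Theory Ser. B*, 21: 166–68 (1976).
12. I. Bárány and P. Valtr, "A Positive Fraction Erdős–Szekeres Theorem," *Discrete Comput. Geom.*, 19: 335–42 (1998).
13. C. McDiarmid, "On the Method of Bounded Differences," in *Surveys in Combinatorics, 1989*, Cambridge University Press, 1989, pp 148–88.
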